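# FINITE STOCHASTIC GAMES WITH A QUANTILE CRITERION: LIMIT THEOREMS FOR SMALL INTEREST RATES

Claude

*Autonomous unpublished manuscript*

Zero-sum stochastic games with finitely many states and actions, including Markov decision processes, are studied when the criterion is the probability that the discounted return falls short of a target. Nothing is assumed about the chain structure. As the interest rate $\rho$ tends to zero, the optimal probability for the target $c/\rho+z\rho^{-\theta}$ is shown to converge for every $c$, every $0<\theta<1$ and every $z\neq0$. The case $\theta=\frac12$ is a central limit theorem for all such games, with a limit which need not be normal. The limit depends on more than the sign of $z$ for only finitely many $c$ and finitely many rational $\theta$. Expansions of the optimal quantiles follow, for all but countably many levels. With perfect information only $\theta=\frac12$ is needed, but a game with three states has a Weibull limit with $\theta=\frac23$.

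**1. Introduction.** This paper asks what return can be secured with a given probability when the interest rate $\rho$ is small. For the expected return the corresponding question was settled long ago. Blackwell [3] and Miller and Veinott [14] treated Markov decision processes, where the optimal expected return is a Laurent series in $\rho$. Bewley and Kohlberg [2] showed that in a stochastic game it is a series in fractional powers of $\rho$. Jaquette [10] went beyond the expectation. He expanded every moment of the return of a stationary policy, and found one policy which is moment optimal for all small $\rho$.

These moments do not determine the best probability of reaching a target, because an optimal policy for that purpose reacts to the return already received; see White [17]. The limit theorems known to us for the fluctuations of the return require special structure. Gerber [9] treats independent returns, and Mandl [12] treats controlled chains under a recurrence condition. In the nonlinear central limit theorems of Peng [15] and of Chen, Epstein and Zhang [5], the law of each increment is controlled but there is no underlying chain. For exponential utility, the recent small interest rate results of Bäuerle, Pitera and Stettner [1] assume mixing. We allow any chain structure, and an opponent who moves simultaneously with the decision maker.

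The state space $S$ is finite. In state $i$ the decision maker chooses $a$ and the opponent chooses $b$, from finite sets. The return is $r(i,a,b)$, and the next state is $j$ with probability $P(j\mid i,a,b)$. Policies may be randomized and may depend on all past states and actions. We call $e=(i,a,b,j)$ a move, and write $r(e)$ and $j(e)$ for its return and its final state. Let $M=\max|r|$ and $0<\rho\le\frac12$. If $r_t$ is the return in period $t$, the total discounted return is
$$R=\sum_{t=1}^\infty(1+\rho)^{-t}r_t .$$
(Leaving the first period undiscounted, as in [10], changes $R$ by at most $M$.)

Let $F_i^\rho(x)$ be the value of the game starting in $i$ in which the decision maker minimizes, and the opponent maximizes, the probability that $R<x$. The optimal policy depends on $x$. The largest return which can be secured with probability at least $1-\alpha$ is the optimal quantile
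$$q_i^\rho(\alpha)=\sup\{x:F_i^\rho(x)\le\alpha\}.$$

For a vector $y$ indexed by moves, let $H_i[y_e]$ be the value of the matrix game $\sum_jP(j\mid i,a,b)\,y_{(i,a,b,j)}$, the decision maker minimizing. The map $H$ is continuous, nondecreasing and semialgebraic, and $H_i[\kappa y_e+\kappa']=\kappa H_i[y_e]+\kappa'$ for $\kappa>0$. The optimality equation is
$$F_i^\rho(x)=H_i\big[F^\rho_{j(e)}(x+\rho x-r(e))\big].\tag{1.1}$$
To see this, put $x_0=x$ and $x_t=(1+\rho)x_{t-1}-r_t$. The events $\{x_t>M/\rho\}$ increase to $\{R<x\}$, and their values increase to a solution of (1.1). The opponent comes arbitrarily close to this solution with finite horizon policies. The decision maker guarantees it by playing optimally in the matrix games (1.1), which makes it a supermartingale. Each $F_i^\rho$ is nondecreasing, and equals $0$ for $x<-M/\rho$ and $1$ for $x>M/\rho$. We write $F^\rho$ for the vector $(F_i^\rho)$.

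The main result, Theorem 1, describes $F^\rho$ on all scales which are positive powers of $1/\rho$. On the scale $1/\rho$ there is a limit with finitely many jumps. Each jump splits into continuous parts on finitely many scales $\rho^{-\theta}$, with $\theta$ rational, and a part of bounded width. Theorem 2 states the consequence for quantiles. For all but countably many levels $\alpha$ within a jump,
$$q_i^\rho(\alpha)=c/\rho+b\rho^{-\theta}+o(\rho^{-\theta})\quad(b\ne0)\qquad\text{or}\qquad q_i^\rho(\alpha)=c/\rho+O(1).$$
In Section 5 we show that $\theta=\frac12$ for Markov decision processes and that another exponent can occur in games.

The method of [2], extended by Bolte, Gaubert and Vigeral [4], applies to equations with finitely many unknowns, whereas the unknown in (1.1) is a function. We therefore compare $F^\rho$ locally with exponential functions, for which the target separates from the state, as in Jaquette's utility criterion [11]. The comparison uses the sup-convolutions and Jensen's lemma of the theory of viscosity solutions [6], and a form of Evans's perturbed test function [8]. The slowly varying bound of Section 4 is suggested by the strategies of Mertens and Neyman [13].

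**2. A finite test for the optimality equation.** A *test* is a list $J=(I,i,v,p,\gamma,\varepsilon)$, where $i\in I\subseteq S$, $v$ is a vector indexed by $S\setminus I$, $\gamma\ne0$, $\varepsilon>0$ and $p>|\gamma|\varepsilon$. For $d\in[-\varepsilon,\varepsilon]^I$ put
$$h(t)=p\,(e^{\gamma t}-1)/\gamma,\qquad \psi_j(t)=h(t)+d_je^{\gamma t}\quad(j\in I).$$
The $\psi_j$ have positive derivatives, and
$$\psi_j(t+u)=h(t)+e^{\gamma t}\psi_j(u).\tag{2.1}$$
Given a scale $\sigma>0$ and a drift $\delta$, let $T_j(d)=H_j[y_e]$, where
$$y_e=\psi_{j(e)}\big((\delta-r(e))/\sigma\big)\ \text{ if }j(e)\in I,\qquad y_e=v_{j(e)}\ \text{ otherwise}.$$

We say that $J$ is *passed at* $(\sigma,\delta)$ if there is a $d$ such that
$$d_i\ge0,\qquad T_j(d)\ge d_j\ \text{ whenever } d_j>-\varepsilon.\tag{2.2}$$
Otherwise it is *failed*. A test which is passed remains so when $\delta$ increases. If it is failed, there is a $d$ such that
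$$d_i\le0,\qquad T_j(d)\le d_j\ \text{ whenever } d_j<\varepsilon.\tag{2.3}$$
Indeed, the map obtained by truncating $T$ to $[-\varepsilon,\varepsilon]^I$ has a fixed point. This point satisfies (2.2) or (2.3) according to the sign of $d_i$.

LEMMA 2.1. *Let $\ell>0$ satisfy $|\gamma|\ell\le\frac12$ and $|\delta|+M\le\sigma\ell/4$. Let $G_j(t)=\kappa F_j^\rho(x_0+\sigma t)+\kappa'$, with $\kappa>0$.*

(a) *$J$ is failed at $(\sigma,\delta)$ if $\rho(x_0-\sigma\ell)\ge\delta$ and the following hold on $|t|\le\ell$:*

 (i) $G_j\ge h-\varepsilon/8$ *for* $j\in I$;

 (ii) $G_j\ge h+3\varepsilon$ *for* $j\in I$ *and* $|t|\ge\ell/2$;

 (iii) $G_j\ge v_j+2\ell(p+|\gamma|\,\|v\|_\infty)+\varepsilon$ *for* $j\notin I$;

 (iv) $G_i(t_0)\le h(t_0)+\varepsilon/8$ *for some* $t_0$.

(b) *$J$ is passed at $(\sigma,\delta)$ if $\rho(x_0+\sigma\ell)\le\delta$ and* (i)–(iv) *hold with $G,h,v$ replaced by $-G,-h,-v$.*

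PROOF. For (a), suppose that $d$ satisfies (2.2). Let $\mu$ be the infimum of $G_j(t)-\psi_j(t)$ over $j\in I$ and $|t|\le\ell$. By (iv), $\mu\le\varepsilon/8$. Take any $(j,t)$ at which this difference is less than $\varepsilon/4$. Since $\frac12\le e^{\gamma t}\le2$, condition (i) gives $d_j>-\varepsilon$ and (ii) gives $|t|<\ell/2$.

Put $t'=t+\rho\ell/2$. In (1.1) the move $e$ takes $t$ to a point which is at least
$$t_e=t'+(\delta-r(e))/\sigma\in[-\ell,\ell].$$
We have $G_{j(e)}(t_e)\ge\mu+h(t')+e^{\gamma t'}y_e$. This follows from (2.1) if $j(e)\in I$, and from (iii) otherwise. Hence (1.1) gives
$$G_j(t)\ge\mu+h(t')+e^{\gamma t'}T_j(d)\ge\mu+\psi_j(t').$$
But $\psi_j(t')-\psi_j(t)$ has a positive lower bound independent of $(j,t)$. This contradicts the definition of $\mu$.

For (b), suppose that $J$ is failed, take $d$ from (2.3), and reverse the inequalities, with $t'=t-\rho\ell/2$. ∎

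In applying the lemma we use an elementary remark. Let nondecreasing functions $f^n$ converge to $f$ at its continuity points. If $\phi$ is continuous and $f(t+)\le\phi(t)$ on a compact interval, then $f^n\le\phi+o(1)$ uniformly there. The same holds for lower bounds, with $f(t-)$.

Call a set or function *definable* if it is globally subanalytic, that is, described by a first order formula in real polynomials and restrictions of analytic functions to compact boxes. As long as the arguments of the exponentials stay bounded, "$J$ is passed at $(\sigma,\delta)$" is a definable condition on $(v,p,\gamma,\varepsilon,\sigma,\delta)$. The following facts are standard; see van den Dries and Miller [7].

LEMMA 2.2. (a) *A definable subset of the line is a finite union of points and intervals. A definable real function has only finitely many level sets with nonempty interior.*

(b) *For a definable function $f(y,x)$, with $x$ real and $y$ a vector, there is a finite set $K$ of rationals with the following property. For each $y$, either $f(y,x)=0$ for all large $x$, or $f(y,x)\sim D(y)x^{-k}$ as $x\to\infty$, with $D(y)\neq0$ and $k\in K$. In particular, definable functions of one variable grow at most polynomially.*

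**3. Convergence on a single scale.** We first show that a limit on a given scale is determined by its values at $\pm\infty$. The idea is that two different limits would yield one test which is passed along one sequence of interest rates and failed along another.

LEMMA 3.1. *Let $c$ be real, let $\theta\in(0,1]$ be rational, and put $\sigma=\rho^{-\theta}$. Suppose that for some vectors $w^-,w^+$*
$$\lim_{L\to\infty}\limsup_{\rho\to0}\|F^\rho(c/\rho\pm L\sigma)-w^\pm\|=0 .$$
*Then there is a nondecreasing $f$ such that $F^\rho(c/\rho+\sigma z)\to f(z)$ at all continuity points of $f$.*

PROOF. Let $f$ and $\hat f$ be pointwise limits along two sequences $\rho\to0$. Both tend to $w^\pm$ at $\pm\infty$. By Helly's theorem it suffices to prove that $f(z_1)\le\hat f(z_2)$ whenever $z_1<z_2$. Suppose this fails in some component.

We begin by smoothing the two limits. Let $\chi(u)=-2e^{-Nu}$ for $u\ge0$ and $\chi(u)=2Nu-2$ for $u<0$. Put
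$$A_j(z)=\sup_u\{f_j((z-u)+)+\chi(u)\},\qquad B_j(z)=\inf_u\{\hat f_j((z+u)-)-\chi(u)\}.$$
These functions are nondecreasing, $A_j+N^2z^2$ is convex, and $B_j-N^2z^2$ is concave. Also
$$w_j^-\le A_j(z)\le f_j(z+),\qquad \hat f_j(z-)\le B_j(z)\le w_j^+.$$
Fix $N$ so large that $A_j-B_j$ is positive at $(z_1+z_2)/2$ for some $j$, and call this value $4\eta$.

The set $Z$ of pairs $(j,z)$ with $A_j(z)-B_j(z)\ge\eta$ is compact. On $Z$ we have $A_j\ge w_j^-+\eta$ and $B_j\le w_j^+-\eta$. Thus on $Z$ the supremum and infimum above are attained, at points $u$ of a fixed interval $(0,U]$.

For $1<\lambda<1+\eta$ consider
$$\Phi_\lambda(j,z)=\lambda A_j(z)+\eta A_j(z)^2-B_j(z).$$
Its maximum is attained, and only in $Z$. Each of its three terms becomes convex when a suitable multiple of $z^2$ is added. Hence $A_j$ and $B_j$ are differentiable at a maximum point, and there $A_j'(z)=\chi'(u)\ge\chi'(U)>0$. In particular, a maximum point determines $\lambda$.

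We next choose $\lambda$. Let $(j,z)$ and $(j,z')$, with $z<z'$, be maximum points for $\lambda$ and $\lambda'$. Since $A_j(z')>A_j(z)$, we have $\lambda'\ge\lambda$. The convexity just noted gives, for a constant $C$,
$$(\lambda-\lambda')A_j'(z')=\partial_z\Phi_\lambda(j,z')\ge-C(z'-z).$$
So for each $j$, $\lambda$ is a Lipschitz function of the maximum point.

Outside a null set of points $z$, all the $A_j$ and $B_j$ have second order Taylor expansions. After removing a further countable set, any two of them which agree at $z$ have the same expansion there, since otherwise $z$ is an isolated zero of their difference. By the Lipschitz property, for almost every $\lambda$ no maximum point lies in these exceptional sets. Choose such a $\lambda$ at which the convex function $\lambda\mapsto\max\Phi_\lambda$ is differentiable, with derivative $A^0$. Then $A_j(z)=A^0$ at every maximum point. Consequently $B_j(z)$ also has a common value $B^0$ at these points.

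Fix a maximum point $(i,z_0)$. Let $I$ be the set of $j$ for which $(j,z_0)$ is a maximum point, and put $\kappa=\lambda+2\eta A^0$. For all $j$ and $t$,
$$\kappa\,(A_j(z_0+t)-A^0)+\eta\,(A_j(z_0+t)-A^0)^2\le B_j(z_0+t)-B^0,\tag{3.1}$$
and the inequality is strict at $t=0$ when $j\notin I$. For $j\in I$ it follows that
$$\kappa(A_j(z_0+t)-A^0)=pt+\tfrac12Xt^2+o(t^2),\qquad B_j(z_0+t)-B^0=pt+\tfrac12Yt^2+o(t^2),$$
where $p>0$ and $X<Y$ do not depend on $j$.

Choose $\gamma\ne0$ with $X<p\gamma<Y$. For $j\notin I$ choose $v_j$ strictly between $\kappa(A_j(z_0)-A^0)$ and $B_j(z_0)-B^0$. For small $\ell$,
$$\kappa(A_j(z_0+t)-A^0)<h(t)<B_j(z_0+t)-B^0\qquad(j\in I,\ 0<|t|\le\ell).\tag{3.2}$$
Let $u$ and $\hat u$ attain the supremum in $A_i(z_0)$ and the infimum in $B_i(z_0)$. Take $\ell\le\min(u,\hat u)$ small, and then $\varepsilon$ small. This defines a test $J$. Put $\delta=c+\rho\sigma z_0$.

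Along the first sequence let
$$G_j(t)=\kappa\{F_j^\rho(c/\rho+\sigma(z_0-u+t))+\chi(u)-A^0\}.$$
Then $G_j(t)\le\kappa(A_j(z_0+t)-A^0)+o(1)$ uniformly on $|t|\le\ell$, while $\lim G_i(t_0)\ge0$ for every $t_0>0$. By (3.2) and the choice of $v$, Lemma 2.1(b) applies. Thus $J$ is eventually passed at $(\sigma,\delta)$.

Along the second sequence, Lemma 2.1(a) applies in the same way to
$$G_j(t)=F_j^\rho(c/\rho+\sigma(z_0+\hat u+t))-\chi(\hat u)-B^0,$$
so $J$ is eventually failed at $(\sigma,\delta)$. But the set of $\rho$ for which $J$ is passed at $(\rho^{-\theta},c+z_0\rho^{1-\theta})$ is definable. This contradicts Lemma 2.2(a). ∎

The hypothesis of the lemma holds for $\theta=1$ and $c=0$, with $w^-=\mathbf 0$ and $w^+=\mathbf 1$. We denote the resulting limit of $F^\rho(z/\rho)$ by $F^0(z)$.

**4. Passage from one scale to the next.** To use Lemma 3.1 on a finer scale we must show that no probability is lost on the way down to it.

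Let $m$ and $\sigma$ be functions of $\rho$ such that $\sigma\to\infty$, $\rho\sigma\to0$, and $\rho m$ has a limit in $[-M,M]$. We say that $F^\rho$ *jumps from $w^-$ to $w^+$ at* $(m,\sigma)$ if $F^\rho(m\pm\sigma z)\to w^\pm$ for all $z>0$. Suppose that $0<\theta\le1$ and that $F^\rho(m+z\rho^{-\theta})\to f(z)$ at continuity points. A diagonal argument then shows that $F^\rho$ jumps from $f(0-)$ to $f(0+)$ at $(m,\sigma)$ whenever $\sigma\rho^\theta$ tends to zero slowly enough.

Fix vectors $w^-\le w^+$ in $[0,1]^S$ with $w^-\ne w^+$, and a number $\eta$ with $0<4\eta<\max_j(w_j^+-w_j^-)$. Let $S^*=\{i:w_i^-<w_i^+\}$. For $i\in S^*$ put
$$I_i=\{j\in S^*:w_j^+=w_i^+\},\qquad\kappa_i=1+2\eta w_i^+ .$$
Choose $\omega>0$ such that $5\omega\le\eta/2$, and $5\omega\le\eta(w_j^+-w_i^+)^2$ whenever $w_j^+\ne w_i^+$. Choose any vectors $v^i$ with
$$2\omega<v_j^i-\kappa_i(w_j^+-w_i^+)<3\omega\qquad(j\notin I_i).\tag{4.1}$$

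For $0<s<\frac14$ let $J_i(s)$ be the test $(I_i,i,v^i,s,-4,s^2)$. For $x\ge1$ define
$$\Delta(s,x)=\inf\{\delta\in[-M-1,M+1]:\text{ every }J_i(s),\ i\in S^*,\text{ is passed at }(x,\delta)\},$$
with $\Delta=M+1$ if the set is empty. The function $\Delta$ does not involve $\rho$. For each of the finitely many choices of $S^*$ and the $I_i$, it is definable jointly in the $v^i$, $s$ and $x$.

We take $\ell=\omega/40$. The margin required in condition (iii) is then at most $\omega$ for small $s$. Below, $s_0\le\eta/8$ is a sufficiently small constant and $\sigma_0$ a sufficiently large one. Both depend only on $M$, $w^\pm$, $\eta$ and $\omega$.

LEMMA 4.1. *If $F^\rho$ jumps from $w^-$ to $w^+$ at $(m,\sigma)$ and $s\le s_0$, then $\Delta(s,\sigma)\le\rho(m+\sigma/2)$ for all small $\rho$.*

PROOF. Let $i\in S^*$ and $G_j(t)=\kappa_i(F_j^\rho(m+\sigma t)-w_i^+)$. For $j\in I_i$, the right continuous version of the limit of $G_j$ is $0$ for $t\ge0$ and a negative constant for $t<0$. If $s_0$ is small, it is at most $h$ on $|t|\le\ell$, and at most $h-4s^2$ on $\ell/2\le|t|\le\ell$. Also $G_i(t_0)\to0$ for every $t_0>0$. For $j\notin I_i$, (4.1) gives $G_j\le v_j^i-2\omega+o(1)$. Now apply Lemma 2.1(b) with $\delta=\rho(m+\sigma/2)$. ∎

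The next lemma is a converse, and holds for a fixed interest rate.

LEMMA 4.2. *Let $m$ be real and $\sigma_0\le x_1<x_2$. Let $g$ be a $C^2$ function on $(0,\infty)$ with $g'>0$, $|xg''|\le2g'$, $g(x_1)\le-1$ and $g(x_2)=0$. Suppose that $F^\rho(m)\ge w^--\eta$ and $F^\rho(m+x_2)\ge w^+-\eta$, and that*
$$xg'(x)\le s_0,\qquad\Delta(xg'(x),x)<\rho(m+x/2)\le M+1\qquad(x_1\le x\le x_2).\tag{4.2}$$
*Then $F^\rho(m+x)\ge w^+-3\eta+g(x)$ for $0<x\le x_2$.*

PROOF. Put
$$\Psi_j(x)=w_j^++\eta(w_j^+)^2-3\eta+g(x),$$
and let $\mu$ be the infimum of $F_j^\rho(m+x)-\Psi_j(x)$ over $j\in S$ and $0<x\le2x_2$. It suffices to show that $\mu\ge0$.

The difference is positive for $x\le x_1$. Since $g(2x_2)\le4s_0\le\eta/2$, it is at least $\eta/2$ if $x\ge x_2$ or $j\notin S^*$. Suppose that $\mu<0$. Since $xg'(x)$ is bounded away from zero on $[x_1,x_2]$, we can choose $i\in S^*$ and $x\in(x_1,x_2)$ at which the difference is at most $\mu+s^2/8$, where $s=xg'(x)$. Put
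$$G_j(t)=F_j^\rho(m+x+xt)-\Psi_i(x)-\mu,\qquad\tilde g(t)=g(x+xt)-g(x).$$

We check the conditions of Lemma 2.1(a) for $J_i(s)$. Condition (iv) holds with $t_0=0$. We have $\tilde g'(0)=s$ and $\tilde g''\ge-3\tilde g'$ on $|t|\le\ell$. Hence for $j\in I_i$,
$$G_j(t)-h(t)\ge\tilde g(t)-h(t)\ge s\int_0^t(e^{-3u}-e^{-4u})\,du .$$
The integral is positive for $t\ne0$, so (i) and (ii) hold if $s_0$ is small.

If $j\notin I_i$, then either $w_j^+\ne w_i^+$ or $j\notin S^*$. In both cases the choice of $\omega$ gives
$$G_j(t)\ge\kappa_i(w_j^+-w_i^+)+5\omega+\tilde g(t)\ge v_j^i+\omega,$$
and (iii) follows. So $J_i(s)$ is failed at $(x,\rho(m+x/2))$, contrary to (4.2). ∎

Together the two lemmas locate the jumps.

LEMMA 4.3. (a) *$F^0$ has only finitely many discontinuities.*

(b) *Let $|c|\le M$ and $0<\theta<1$. If $F^\rho(c/\rho+z\rho^{-\theta})\to f(z)$ at continuity points, then $f$ is continuous at every $z\ne0$.*

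PROOF. Suppose that $F^\rho$ jumps from $w^-$ to $w^+\ne w^-$ at $(m,\sigma)$, and let $s\le s_0$. Let $\Delta^*(s,\sigma)$ be the supremum of $\Delta(s,x)$ over $e^{-1/s}\sigma\le x\le\sigma$. We claim that for small $\rho$
$$|\Delta^*(s,\sigma)-\rho m|\le\rho\sigma/2.\tag{4.3}$$
The upper bound for $\Delta^*$ follows from Lemma 4.1, since the same jump occurs at $(m,x)$ for every choice of $x=x(\rho)$ in this range. Suppose that the lower bound fails along a sequence. Apply Lemma 4.2 with $m-\sigma/2$ in place of $m$, and with $x_1=e^{-1/s}\sigma$, $x_2=\sigma$ and $g(x)=s\log(x/\sigma)$. It gives
$$F^\rho(m-\sigma/4)\ge w^+-3\eta-s\log4\ge w^+-4\eta .$$
The left side tends to $w^-$, which contradicts the choice of $\eta$. This proves (4.3).

If $F^0$ is discontinuous at $c$, take $m=c/\rho$. By (4.3), the definable function $\lim_{x\to\infty}\Delta(s,x)$ of $s$ and the $v^i$ equals $c$ on the open set given by (4.1) and $0<s<s_0$. Part (a) now follows from Lemma 2.2(a).

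If $f$ is discontinuous at $z$, take $m=c/\rho+z\rho^{-\theta}$, and let $\sigma\rho^\theta$ tend to zero slowly. Then (4.3) holds with the same $\sigma$, and so the same $\Delta^*$, for the two interest rates $\rho$ and $2\rho$. Subtracting,
$$|z|\,(2^{1-\theta}-1)\,\rho^{1-\theta}\le\tfrac32\rho\sigma=o(\rho^{1-\theta}).$$
Hence $z=0$. ∎

We can now name the scales. Apply Lemma 2.2(b) to $\Delta(s,x)-c$, with $s$, $c$ and the $v^i$ as parameters, for every choice of $S^*$ and the $I_i$. Do the same for the reflected functions $1-F^\rho(-x)$, which satisfy (1.1) with $-r$ and $-H[-y]$ in place of $r$ and $H[y]$. This gives one finite set $K$ of rationals, depending only on the game. List $\frac12$ and the numbers $1/(1+k)$, for positive $k\in K$, as
$$\theta_1>\cdots>\theta_n,$$
and put $\theta_0=1$ and $\theta_{n+1}=0$.

LEMMA 4.4. *Let $|c|\le M$ and $0\le l\le n$. If $F^\rho(c/\rho+z\rho^{-\theta_l})\to f(z)$ at continuity points, then*
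$$\lim_{L\to\infty}\limsup_{\rho\to0}\|F^\rho(c/\rho\pm L\rho^{-\theta_{l+1}})-f(0\pm)\|=0.$$

PROOF. Put $w^\pm=f(0\pm)$. By monotonicity and reflection, we may suppose that $w^-\neq w^+$, and we need only bound $F^\rho(c/\rho+L\rho^{-\theta_{l+1}})$ from below. Choose $\sigma$ with $\sigma\rho^{\theta_l}\to0$ and $\sigma\rho^{\theta_{l+1}}\to\infty$ such that $F^\rho$ jumps from $w^-$ to $w^+$ at $(c/\rho,\sigma)$. Fix a small $\eta$ and vectors $v^i$ as in (4.1). We claim that there are $s_1>0$ and $N\ge1$ such that
$$\Delta(s,x)<c+\rho x/2\qquad\text{whenever } s\le s_1\text{ and }x\ge s^{-N}\rho^{-\theta_{l+1}}.\tag{4.4}$$

By Lemma 2.2, one of two cases holds for all small $s$. In the first, $\Delta(s,x)\le c$ for $x>X(s)$. The function $X$ can be taken definable, so $X(s)<s^{-N}$ for some $N$ and all small $s$. This gives (4.4).

In the second case $\Delta(s,x)-c\sim D(s)x^{-k}$, with $D(s)>0$ and a fixed $k\in K$. By Lemma 4.1, $\rho\sigma^{1+k}$ is bounded away from zero. Therefore $\theta_l(1+k)>1$. So $k>0$, and $1/(1+k)$ is a listed exponent smaller than $\theta_l$. It follows that $\theta_{l+1}(1+k)\ge1$.

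We have $\Delta(s,x)-c\le2D(s)x^{-k}$ for $x>X(s)$, where $X$ and $D$ are definable. Choose $N$ so that $X(s)$ and $4D(s)$ are less than $s^{-N}$ for small $s$. For $x$ as in (4.4) we then have $\rho x^{1+k}\ge s^{-N}>4D(s)$, which proves (4.4).

Now take $0<\nu\le1/N$ so small that $2\nu\le\min(s_0,s_1)$ and $(2\nu)^{-N}\ge\sigma_0$. Put
$$x_1=(2\nu)^{-N}\rho^{-\theta_{l+1}},\qquad x_2=\sigma,\qquad g(x)=2(x_2/x_1)^{-\nu}-2(x/x_1)^{-\nu}.$$
For $x\ge x_1$, the number $s=xg'(x)=2\nu(x/x_1)^{-\nu}$ satisfies
$$s^{-N}\rho^{-\theta_{l+1}}=x_1(x/x_1)^{\nu N}\le x.$$
By (4.4), Lemma 4.2 applies with $m=c/\rho$ for all small $\rho$. For each fixed $L$ it gives
$$\liminf_{\rho\to0}F^\rho(c/\rho+Lx_1)\ge w^+-3\eta-2L^{-\nu}.$$
Let $L\to\infty$ and then $\eta\to0$. ∎

Starting from $F^0$, we apply Lemma 4.4 and Lemma 3.1 alternately. This gives a limit on each of the scales $\rho^{-\theta_1},\dots,\rho^{-\theta_n}$. By Lemma 4.3(b), each limit is continuous except at the origin. On the scales in between, the limit follows from Lemma 4.4 and monotonicity. Near a continuity point of $F^0$, all these limits are constant. We have thus proved the main result.

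THEOREM 1. *For every finite stochastic game there are a finite set $\Gamma\subset[-M,M]$ and rational numbers $1>\theta_1>\cdots>\theta_n>0$ with the following properties.*

(a) *The limit $F^0(c)=\lim_{\rho\to0}F^\rho(c/\rho)$ exists and is continuous at every $c\notin\Gamma$.*

(b) *For every real $c$ and every $0<\theta<1$, the limit*
$$F^{c,\theta}(z)=\lim_{\rho\to0}F^\rho(c/\rho+z\rho^{-\theta})$$
*exists and is continuous at every $z\ne0$. It is constant on each of the two half lines unless $c\in\Gamma$ and $\theta\in\{\theta_1,\dots,\theta_n\}$.*

(c) *No probability is lost between the scales. That is,*
$$F^{c,\theta_1}(\pm\infty)=F^0(c\pm),\qquad F^{c,\theta_{l+1}}(\pm\infty)=F^{c,\theta_l}(0\pm)\quad(1\le l<n),$$
$$\lim_{L\to\infty}\limsup_{\rho\to0}\|F^\rho(c/\rho\pm L)-F^{c,\theta_n}(0\pm)\|=0.$$

THEOREM 2. *For each state $i$ and all but countably many $\alpha\in(0,1)$, the limit $c=\lim_{\rho\to0}\rho\,q_i^\rho(\alpha)$ exists, and one of the following holds.*

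(a) *$F_i^0$ is continuous at $c$, and $\alpha=F_i^0(c)$.*

(b) *$c\in\Gamma$ and $q_i^\rho(\alpha)=c/\rho+b\rho^{-\theta_l}+o(\rho^{-\theta_l})$, where $1\le l\le n$, $b\ne0$ and $\alpha=F_i^{c,\theta_l}(b)$.*

(c) *$c\in\Gamma$ and $q_i^\rho(\alpha)=c/\rho+O(1)$.*

PROOF. Consider the finitely many functions $F_i^0$ and $F_i^{c,\theta_l}$ with $c\in\Gamma$. Exclude the values they take on intervals, and their one-sided limits at discontinuities and at $\pm\infty$. Any other level $\alpha$ is crossed by $F_i^0$ at exactly one point $c$, so $\rho q_i^\rho(\alpha)\to c$.

If (a) fails, then $F_i^0(c-)<\alpha<F_i^0(c+)$. By Theorem 1(c), there are two possibilities. Some $F_i^{c,\theta_l}$ may cross $\alpha$ at a unique point $b\ne0$, which gives (b). Otherwise $F_i^{c,\theta_n}(0-)<\alpha<F_i^{c,\theta_n}(0+)$, which gives (c). ∎

**5. The exponents.** A game has *perfect information* if in each state one of the players has only one action. Every Markov decision process is such a game.

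THEOREM 3. *For a finite game with perfect information, Theorems 1 and 2 hold with $n=1$ and $\theta_1=\frac12$.*

PROOF. For given $w^\pm$ and $\eta$, Lemma 4.4 needs only one choice of the $v^i$. It suffices to make this choice so that, for small $s$, the exponent $k$ in that proof is $0$ or $1$. The reflected functions are treated in the same way.

Put $\xi=-4/x$ and $u_j=s/4-d_j$. The test $J_i(s)$ is passed at $(x,\delta)$ if and only if the following system is solvable for some set $I_0$ with $i\in I_0\subseteq I_i$, and some choice of one action of the maximizing player in each state. We require $u_j=s/4+s^2$ on $I_i\setminus I_0$. For $j\in I_0$ and every action of the minimizing player we require
$$u_j\ge\max\Big\{\tfrac s4-s^2,\ \sum_{j'\in I_i}P(j'\mid j,a,b)\,e^{\xi(\delta-r(j,a,b))}u_{j'}+\sum_{j'\notin I_i}P(j'\mid j,a,b)\big(\tfrac s4-v^i_{j'}\big)\Big\},\tag{5.1}$$
$$u_j\le\tfrac s4+s^2,\qquad u_i\le\tfrac s4 .\tag{5.2}$$
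So unless $\delta=\Delta(s,x)$ equals $\pm(M+1)$, it is the least drift at which one of these systems is solvable. Fix that system.

A *rule* assigns to each state of $I_0$ either an action of the minimizing player or the instruction to stop with $s/4-s^2$. It determines a nonnegative matrix with entries $Pe^{\xi(\delta-r)}$ on the states of $I_0$ where it does not stop. For large $x$, the irreducible blocks which are not closed classes have spectral radius less than one. The closed classes have radius at most one by (5.1). If a closed class has radius one, then
$$E\big[W(e^{\xi(\delta\tau-Y)}-1)\big]=0,\tag{5.3}$$
where $W=1$, $\tau$ is the return time to a state of the class, and $Y$ is the sum of the returns up to time $\tau$.

Otherwise all the matrices have radius less than one for drifts near $\delta$. By transient dynamic programming (Veinott [16]), the least solution of (5.1) is then the maximum of the solutions belonging to the rules. Since solvability is lost below $\delta$, some component of one of these solutions is nonconstant in the drift and meets its bound in (5.2).

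This component has the form $E[We^{\xi(\delta\tau-Y)}]$. Here the process ends when it stops or leaves $I_0$, $\tau$ counts its moves within $I_i$, and $Y$ is the sum of their returns. The terminal value $W$ is $s/4\pm s^2$ or $s/4-v^i_{j'}$, and $W=0$ if the process never ends.

Choose the $v^i$ outside finitely many hyperplanes, so that for each rule and initial state from which $I_i$ can be left, $EW$ has a nonzero limit as $s\to0$. For small $s$ and large $x$, such a component cannot meet its bound. In the remaining cases $W\ge0$. If the bound is met for arbitrarily large $x$, it equals $EW$, and we again obtain (5.3).

Thus for large $x$, $\Delta(s,x)$ is $\pm(M+1)$ or solves one of finitely many equations (5.3). In each of them $W\ge0$, $E[W\tau]>0$, and $\tau$ has an exponential tail on $\{W>0\}$. Dividing by $\xi$ and using the implicit function theorem, we find that the root is
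$$\delta=c_0-\xi\,\frac{E[W(c_0\tau-Y)^2]}{2E[W\tau]}+O(\xi^2),\qquad c_0=\frac{E[WY]}{E[W\tau]} .$$
If the coefficient of $\xi$ vanishes, then $Y=c_0\tau$ on $\{W>0\}$ and the root is exactly $c_0$. Hence $k$ is $0$ or $1$. ∎

Simultaneous moves produce other scales. Consider the following game, in which the decision maker chooses the row and each entry gives the return and the next state:
$$\text{state 1: }\begin{pmatrix}(0,1)&(1,1)\\(1,1)&(0,2)\end{pmatrix},\qquad\text{state 2: }\begin{pmatrix}(-1,2)&(0,1)\\(0,1)&(0,3)\end{pmatrix},\qquad\text{state 3: }(-1,3).$$

THEOREM 4. *In this game $F_1^\rho(z\rho^{-2/3})\to1-e^{-z^3/3}$ for every $z>0$.*

PROOF. Let $\sigma=\rho^{-2/3}$ and $z=x/\sigma$. The function $V=1-F^\rho$ satisfies $V=\mathcal TV$, where $\mathcal T$ is the operator in (1.1) with the row player maximizing. For a smooth positive function $\varphi$ and constants $k>0$ and $z_*$, put
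$$\psi_1(x)=\exp\Big(-\int_{z_*}^z\varphi^2\Big),\qquad\psi_2(x)=(1-k\varphi(z)\sigma^{-1/2})\,\psi_1(x),\qquad\psi_3=0.$$
The matrix $\begin{pmatrix}A&B\\B&D\end{pmatrix}$, with $B>\max(A,D)$, has value $A+(B-A)^2/(2B-A-D)$. Since $\rho x=z\sigma^{-1/2}$, Taylor's formula gives, uniformly for bounded $z$,
$$\begin{aligned}(\mathcal T\psi-\psi)_1/\psi_1&=\varphi^2\,(\varphi/k-z)\,\sigma^{-3/2}+O(\sigma^{-2}),\\(\mathcal T\psi-\psi)_2/\psi_1&=\varphi^2\,(k^2-1)\,\sigma^{-1}+O(\sigma^{-3/2}).\end{aligned}\tag{5.4}$$
Suppose that $\mathcal T\psi>\psi$ in states 1 and 2 on a compact interval of targets. Then $\psi-V$ is bounded there by its supremum over the points outside this region which can be reached in one move. The same holds for $V-\psi$ when $\mathcal T\psi<\psi$. In the ranges used below, $V_3=\psi_3=0$.

For the lower bound take $z_*=-2$, $k>1$ and $\varphi>k\max(z,0)$. By (5.4), $\mathcal T\psi>\psi$ on $-1\le z\le L$ for small $\rho$. For $z\ge L$ we have $\psi\le e^{-L^3/3}$. For $-2\le z\le-1$ we have $\psi\le1$, $V_1=1$ and $V_2\ge1-1/\lfloor\sigma\rfloor$. The last bound is obtained by playing the second row in state 2 at a time uniform on $\{1,\dots,\lfloor\sigma\rfloor\}$, and the first row at all other times and in state 1. Hence
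$$V_1\ge\psi_1-e^{-L^3/3}-o(1)\qquad(-1\le z\le L).$$

For the upper bound take $z_*>0$ and $k<1$. Let $0<\varphi<kz$ on $[z_*,\infty)$, with $\varphi$ constant for $z\ge L$. By (5.4), $\mathcal T\psi<\psi$ on $z_*\le z\le L+1$ for small $\rho$. This persists for larger $z$, since $\psi$ is exactly exponential there and a larger $\rho x$ only lowers $\mathcal T\psi/\psi_1$. We have $V=0$ for $x>1/\rho$, and $\psi_1,\psi_2\ge1-o(1)$ just below $z_*$. Hence $V_1\le\psi_1+o(1)$ for $z\ge z_*$.

In both bounds let $k\to1$, let $\varphi$ approach $\max(z,0)$, and let $L\to\infty$. In the second also let $z_*\to0$. ∎

We remark that Theorems 1 and 2 use only equation (1.1), the monotonicity and boundary values of $F^\rho$, and the properties of $H$ listed before (1.1). Two cases are not settled here. We do not prove that $F^\rho(c/\rho)$ converges when $c\in\Gamma$. On the bounded scale around such a point we prove only the tightness in Theorem 1(c).
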